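# A Short Proof of the Approximation Scheme for Budget-Constrained Restorable Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Meyerson, Saniee, Shepherd and Srinivasan gave an approximation scheme for budget-constrained concurrent restorable flow, in which each commodity uses a given collection of disjoint paths and a failure affects at most one of them. For $n$ nodes, $m$ links, state set $Q$ and commodity set $K$, their main theorem says that $O(\epsilon^{-2}(m|Q|+|K|)\log(m|Q|))$ oracle calls suffice to find an $\epsilon$-optimal solution. A call for a commodity with path collection $\Lambda_k$ takes $O(|\Lambda_k|^2n|Q|)$ steps. We give a short, self-contained proof with the same bounds. The algorithm is a single loop that serves the commodity furthest behind and limits what each step may spend. It has no phases and needs no estimate of the optimum. Its accuracy follows from one invariant, and the correctness of the oracle follows from one chain of inequalities.

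Keywords – **Path restoration, concurrent flow, block packing, multiplicative weights, approximation scheme.**

## 1 Introduction

A network that must survive failures needs spare capacity, and commodities that do not fail together can share it. Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [3] model this by *restorable flows*. Their main result [3, Theorem 8] is an approximation scheme for routing the largest possible common fraction of all demands on given disjoint paths, subject to the capacities in every failure state and to a budget on expected cost.

Their proof has two parts. The first is a multiplicative weights algorithm in the style of Garg and Könemann [5]. It works in phases, each of which routes the full demand of every commodity. Phases that are too large spoil the accuracy, and phases that are too small spoil the running time. The demands must therefore be scaled beforehand so that the optimum is of order one, which is an approximation problem of its own. The second part solves an auxiliary linear program (LP) for a single commodity. It uses two cases, a dual solution for each, and a lemma on sorted averages.

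We simplify both parts. In the first, we replace the phases by two rules:

- Always serve a commodity that has received the smallest multiple of its demand.
- Never let one step raise the total weight by more than a fraction $\eta/|K|$, where $\eta=\epsilon/3$.

By the first rule, each commodity is at most one of its own steps ahead of the slowest. By the second, these leads together account for at most a fraction $\eta$ of the total weight. We can therefore argue as though all commodities advanced together. Neither rule refers to the scale of the demands, so the preliminary scaling problem disappears. In the second part, a direct inequality replaces the case distinction and the lemma on averages.

The bounds are not new; the contribution is the algorithm and the proof. No outside result is used, not even LP duality.

Section 2 gives the model. Section 3 discusses earlier work on block packing LPs, and then presents and analyzes the algorithm. Section 4 supplies the oracle and proves the main result, Theorem 4. Section 5 treats two variants, and Section 6 concludes.

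## 2 The Model

We use the model of [3]. The network $G=(V,E)$ has $n$ nodes and $m$ links, with capacities $u(e)>0$ and costs $c(e)\ge0$. Each commodity $k\in K$ has a demand $d_k>0$ and a collection $\Lambda_k$ of link-disjoint simple paths joining its two distinct terminals. In each state $q\in Q$, a set $\Lambda(q)$ of paths has failed, and $|\Lambda_k\cap\Lambda(q)|\le1$ for every $k$. In the normal state $q_0\in Q$, no path has failed.

The variable $f(P)$ is the primary flow on $P$. For distinct $P,P'\in\Lambda_k$, the variable $g^P(P')$ is the flow moved to $P'$ when $P$ fails. Let $\kappa(P)\in[0,1]$ be the fraction of time that $P$ works, and put

$$c(P)=\kappa(P)\sum_{e\in P}c(e),\qquad c(P,P')=(1-\kappa(P))\sum_{e\in P'}c(e).$$

The expected cost of $(f,g)$ is

$$EC(f,g)=\sum_{k\in K}\sum_{P\in\Lambda_k}\Big[c(P)f(P)+\sum_{P'\in\Lambda_k\setminus P}c(P,P')\,g^P(P')\Big].$$

### 2.1 The budget-constrained problem

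Given a budget $B>0$, the problem (BCR) is to maximize $\lambda$ over $f,g,\lambda\ge0$ subject to

$$\sum_{P\in\Lambda_k}f(P)\ge\lambda d_k\qquad\forall\,k\in K,\tag{1}$$

$$\sum_{P'\in\Lambda_k\setminus P}\big[f(P')+g^P(P')\big]\ge\lambda d_k\qquad\forall\,k\in K,\ P\in\Lambda_k,\tag{2}$$

$$\sum_{k\in K}\ \sum_{\substack{P'\in\Lambda_k\setminus\Lambda(q)\\ e\in P'}}\Big[f(P')+\sum_{P\in\Lambda_k\cap\Lambda(q)}g^P(P')\Big]\le u(e)\qquad\forall\,e\in E,\ q\in Q,\tag{3}$$

$$EC(f,g)\le B.\tag{4}$$

If some $|\Lambda_k|\le1$, then (1) and (2) force $\lambda=0$ and the zero flow is optimal. We therefore assume that $|\Lambda_k|\ge2$ for all $k$.

### 2.2 Notation

The optimal value is denoted by $\lambda^*$. For $0<\epsilon<1$, a feasible solution is *$\epsilon$-optimal* if its value is at least $(1-\epsilon)\lambda^*$. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors. As in [3], an arithmetic operation counts as one step.

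## 3 Solving Block Packing Linear Programs

A *block packing LP* has the form

$$\max\ \lambda\quad\text{subject to}\quad\sum_{k\in K}A_kx^k\le\mathbf 1,\qquad C_kx^k\ge\lambda\mathbf 1,\quad x^k\ge\mathbf 0\quad\forall\,k\in K,\tag{5}$$

where all matrices are nonnegative and each $A_k$ has $M$ rows. Other positive right-hand sides are brought to this form by dividing rows. Let

$$X_k=\{z\ge\mathbf 0: C_kz\ge\mathbf 1\}.$$

Given positive weights $y\in\mathbf R^M$, the subroutine $\mathsf{Oracle}(y,k)$ returns a vector $z\in X_k$ minimizing $y^{\mathsf T}A_kz$.

The analysis of (5) in [3] assumes $\lambda^*\ge1$ and derives a recurrence between phases. It refers to [4, 5] for the rest of the argument and for the number of oracle calls. Other treatments handle the unknown scale of $\lambda^*$ in a separate stage. Young [9] reduces mixed packing and covering to a sequence of feasibility problems by binary search. Müller, Radke and Vygen [8] solve (5), including the scaling, with $O((M+|K|)\log M\,(\log\log M+\epsilon^{-2}))$ calls. The closest result is that of Blankenburg [1], who removes the $\log\log M$ term by a faster preliminary constant-factor approximation. Theorem 2 below obtains his bound in a single stage. Kolmogorov's recent cyclic algorithm [7] also allows covering rows among the coupling constraints, but it addresses feasibility and its bound depends on the width of the oracle.

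Our weight update and the first of our two limits on the step size come from Garg and Könemann [5], as does the use of monotone weights to compare oracle answers obtained at different times. Serving whoever is furthest behind is a familiar rule in fair queueing; see, for example, [6]. What we add is the limit on spending and the invariant of Lemma 1, which together make this rule work for (5).

### 3.1 Approximation Scheme

Throughout this section we assume that

$$0<\lambda^*<\infty\qquad\text{and}\qquad A_kz\ne\mathbf 0\ \text{ for all }k\in K,\ z\in X_k.\tag{6}$$

Both conditions hold for (BCR), as we check in Section 4. The second loses nothing in general: a block that violates it is detected by one oracle call and can be served without load.

The algorithm appears in Figure 1. It records the multiple $\tau_k$ of its demand that block $k$ has received, and the price $p_k$ of the latest oracle answer for that block. We always write

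$$Y=\sum_{i=1}^M y_i,\qquad\tau=\min_{k\in K}\tau_k,\qquad L=\Big\|\sum_{k\in K}A_kx^k\Big\|_\infty .$$

$$
\boxed{\begin{array}{ll}
1 & \eta\leftarrow\epsilon/3,\quad y\leftarrow\mathbf 1,\quad x\leftarrow\mathbf 0,\quad \tau_k\leftarrow0\text{ and }p_k\leftarrow0\text{ for all }k\\
2 & \textbf{while } Y<(2M)^{1/\eta}\\
3 & \qquad\text{choose }k\text{ with }\tau_k=\tau\\
4 & \qquad z\leftarrow\mathsf{Oracle}(y,k),\quad v\leftarrow A_kz,\quad p_k\leftarrow y^{\mathsf T}v\\
5 & \qquad\sigma\leftarrow\min\Big\{\dfrac{\eta}{\|v\|_\infty},\ \dfrac{\eta Y}{|K|\,p_k}\Big\}\\
6 & \qquad x^k\leftarrow x^k+\sigma z,\quad\tau_k\leftarrow\tau_k+\sigma\\
7 & \qquad y_i\leftarrow y_i(1+\sigma v_i)\text{ for all }i\\
8 & \textbf{return }(x/L,\ \tau/L)
\end{array}}
$$

Figure 1: The algorithm for block packing.

By (6), we have $v\ne\mathbf 0$, so $\sigma$ is well defined and positive. The weights $y_i$ and the minimum $\tau$ never decrease. Line 7 increases $Y$ by exactly $\sigma p_k$.

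### 3.2 Analysis of the algorithm

Think of $\sigma p_k$ as the payment for a step. The potential below is the total weight, less the payments for service beyond the level that all blocks have reached.

**Lemma 1** *Let $\gamma=1/((1-\eta)\lambda^*)$. After every iteration, $(1-\eta)Y\le Me^{\gamma\tau}$.*

**Proof:** For a real number $s$, define

$$\Psi(s)=Y-\sum_{j\in K}p_j(\tau_j-s),$$

using the current values of the variables. We show by induction that $\Psi(\tau)\le Me^{\gamma\tau}$. Initially both sides equal $M$.

Consider an iteration, and let $s$ be the value of $\tau$ at its start. Three inequalities hold at its end.

(a) $\Psi(s)\le Me^{\gamma s}$. The chosen block $k$ started with $\tau_k=s$, so its term in the sum rises from $0$ to $\sigma p_k$. The total $Y$ rises by the same amount. Thus $\Psi(s)$ is unchanged, and the induction hypothesis applies.

(b) $(1-\eta)Y\le\Psi(s)$. A block that has never been served contributes $0$ to the sum. For any other block $j$, let $\sigma_j$ be the size of its latest step. That step started from the minimum level at the time, which was at most $s$. Hence $p_j(\tau_j-s)\le p_j\sigma_j\le\eta Y/|K|$, by line 5 and because $Y$ never decreases. Now sum over $j$.

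(c) $\sum_jp_j\le Y/\lambda^*$. Let $x_*$ be optimal for (5). Then $x_*^j/\lambda^*$ lies in $X_j$, so it was a candidate in every oracle call for $j$. Since the weights never decrease, $p_j\le y^{\mathsf T}A_jx_*^j/\lambda^*$; this is also true if $p_j$ is still $0$. Sum over $j$ and use $\sum_jA_jx_*^j\le\mathbf 1$.

By (b) and (c), we have $\sum_jp_j\le\gamma\Psi(s)$. Since $\tau\ge s$, (a) gives

$$\Psi(\tau)=\Psi(s)+(\tau-s)\sum_jp_j\le\Psi(s)\big(1+\gamma(\tau-s)\big)\le Me^{\gamma\tau}.$$

This completes the induction. The lemma follows because $(1-\eta)Y\le\Psi(s)\le\Psi(\tau)$. ∎

**Theorem 2** *Under (6), the algorithm in Figure 1 returns an $\epsilon$-optimal solution to (5) after $O(\epsilon^{-2}(M+|K|)\log(2M))$ oracle calls.*

**Proof:** *Number of calls.* By line 5, each iteration either multiplies some $y_i$ by $1+\eta$ or multiplies $Y$ by $1+\eta/|K|$. In both cases the product

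$$Y^{|K|}\prod_{i=1}^M y_i$$

grows by a factor of at least $1+\eta$. The product is initially at least $1$, and it is less than $(2M)^{(M+|K|)/\eta}$ whenever an iteration begins. The number of iterations is therefore at most

$$1+\frac{(M+|K|)\ln(2M)}{\eta\ln(1+\eta)},$$

and each makes one call.

*Feasibility.* At least one iteration takes place, so $L>0$. Line 6 maintains $C_kx^k\ge\tau_k\mathbf 1$. Hence $(x/L,\tau/L)$ is feasible.

*Value.* For $0\le a\le\eta$ we have $\ln(1+a)\ge(1-\eta)a$. Apply this with $a=\sigma v_i$ and sum over the iterations. This gives $(1-\eta)\big(\sum_kA_kx^k\big)_i\le\ln y_i$ for each row $i$, and so

$$(1-\eta)L\le\ln Y.$$

Since $\eta\le1/2$, Lemma 1 and the stopping rule give, at termination,

$$\gamma\tau\ge\ln Y-\ln(2M)\ge(1-\eta)\ln Y\ge(1-\eta)^2L.$$

Thus $\tau/L\ge(1-\eta)^3\lambda^*\ge(1-\epsilon)\lambda^*$. ∎

## 4 Budget-Constrained, Concurrent Restorable Flow

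Divide (1) and (2) by $d_k$, (3) by $u(e)$, and (4) by $B$. Then (BCR) has the form (5), with one block for each commodity and $M=m|Q|+1$.

The oracle for commodity $k$ must minimize

$$\sum_{P\in\Lambda_k}\Big[\mu_Pf(P)+\sum_{P'\in\Lambda_k\setminus P}\nu_{P,P'}\,g^P(P')\Big]\tag{7}$$

over all $f,g\ge0$ that satisfy (1) and (2) for this $k$ with $\lambda=1$. The coefficients $\mu_P$ and $\nu_{P,P'}$ are the entries of $y^{\mathsf T}A_k$. We use only that they are nonnegative.

There are two evident kinds of feasible solution. In each, all variables not mentioned are zero.

- A *pair* sets $f(P)=g^P(P')=d_k$ for two distinct paths $P,P'$.
- A *spread* sets $f(P)=d_k/(r-1)$ on the $r$ paths of smallest $\mu_P$, for some $2\le r\le|\Lambda_k|$. Ties are broken in a fixed way.

The next statement is Lemma 6 of [3], and the multipliers $w_P$ below appear in one of the two cases of its proof there. We observe that they settle the whole lemma directly. Spreads also occur in the work of Brightwell, Oriolo and Shepherd [2] on reserving capacity on disjoint paths.

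**Lemma 3** *The cheapest of all pairs and spreads minimizes (7).*

**Proof:** Let its cost be $d_kZ$, and put $w_P=\max\{Z-\mu_P,0\}$. Then

$$\mu_P\ge Z-w_P,\qquad\nu_{P,P'}\ge w_P,\qquad\sum_Pw_P\le Z.$$

The first inequality is immediate. The second holds because $\nu_{P,P'}\ge0$ and, by comparison with a pair, $\mu_P+\nu_{P,P'}\ge Z$. For the third, let $S=\{P:\mu_P<Z\}$, so that the claim reads $\sum_{P\in S}\mu_P\ge(|S|-1)Z$. This is trivial if $|S|\le1$, and otherwise follows by comparison with the spread on $S$.

Now let $(f,g)$ be any feasible solution, and write $F=\sum_Pf(P)$ and $G_P=\sum_{P'\ne P}g^P(P')$. Constraints (1) and (2) say that $F-d_k\ge0$ and $f(P)-G_P\le F-d_k$. The cost of $(f,g)$ is therefore at least

$$
\begin{aligned}
\sum_P\big[(Z-w_P)f(P)+w_PG_P\big]&=ZF-\sum_Pw_P\big(f(P)-G_P\big)\\
&\ge ZF-(F-d_k)\sum_Pw_P\\
&\ge ZF-(F-d_k)Z\;=\;d_kZ.\qquad\blacksquare
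\end{aligned}
$$

We can now prove the main theorem of [3].

**Theorem 4** *An $\epsilon$-optimal solution to (BCR) can be found deterministically with $O(\epsilon^{-2}(m|Q|+|K|)\log(m|Q|))$ oracle calls. A call for commodity $k$ takes $O(|\Lambda_k|^2n|Q|)$ steps.*

**Proof:** We first check (6). Choosing a pair for each commodity and scaling down shows that $\lambda^*>0$. Constraint (3) in state $q_0$ bounds every $f(P)$, so $\lambda^*<\infty$ by (1). Every $z\in X_k$ has positive primary flow on some path, and so loads a link in state $q_0$. Hence $A_kz\ne\mathbf 0$. Theorem 2 with $M=m|Q|+1$ now gives the accuracy and the number of calls.

Block $k$ has $|\Lambda_k|^2$ variables, each of which places flow on a single path. Each column of $A_k$ thus has at most $(n-1)|Q|+1$ nonzero entries, and the coefficients of (7) can be computed in $O(|\Lambda_k|^2n|Q|)$ steps. Sorting the $\mu_P$ and pricing all pairs and spreads takes $O(|\Lambda_k|^2)$ further steps. By Lemma 3, this implements the oracle. ∎

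**Remark.** The rest of lines 4–7 also takes $O(|\Lambda_k|^2n|Q|)$ steps, since only the weights with $v_i>0$ change and $Y$ is updated by adding $\sigma p_k$. Line 3 takes $O(\log|K|)$ steps with a heap.

## 5 Extension to unlimited budget and dedicated capacity

The same proof covers the two variants considered in [3].

Without a budget, delete row (4). Lemma 3 holds for any nonnegative coefficients, so the bounds of Theorem 4 are unchanged. This gives Theorem 5 of [3].

With dedicated reserve capacity, the variables $g$ are fixed at zero. There is one capacity row for each link and one budget row, so $M=m+1$. Define $Z$ in the proof of Lemma 3 using spreads only. Pairs were needed only for the inequality $\nu_{P,P'}\ge w_P$, which plays no role when $g=0$. The cheapest spread therefore implements the oracle, and Theorem 2 gives an $\epsilon$-optimal solution to the budget-constrained concurrent problem with $O(\epsilon^{-2}(m+|K|)\log m)$ calls.

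## 6 Conclusions

The approximation scheme for restorable flow needs neither phases nor a preliminary estimate of the optimum. The limit on spending in line 5 serves two purposes: it keeps the leads of all commodities small in total, and it guarantees progress whenever the usual limit on load is slack. The argument of Section 3 uses nothing about failures or paths, so it applies equally to maximum concurrent flow and to other block packing LPs with an oracle.
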